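# The typical weight enumerator of sparse random linear Boolean equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many solutions does a sparse random system of linear Boolean equations have at a given distance from one of them? The replica and cavity methods predict the typical number. We prove this prediction for reduced distances up to $1/2$, with no assumption that the degrees are large or regular. The cavity formula is always an upper bound, and it is attained by assignments that violate a vanishing fraction of the equations. It is attained by exact solutions as soon as it exceeds an explicit constant. This constant is zero for a wide class of low-density parity-check codes, and is the internal entropy of a cluster for random XORSAT. We obtain the typical minimum distance of these irregular codes and, for every $k\ge3$, the distances up to $1/2$ between the clusters of random $k$-XORSAT, measured on the core.

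## I. Introduction

Sparse systems of linear equations over $\mathbb F_2$ appear as low-density parity-check (LDPC) codes in information theory [1] and as the random XORSAT problem in constraint satisfaction. The solutions form an affine space, so the distances between them are the weights of the solutions of the homogeneous system. A system is called $x$-satisfiable when it has two solutions at reduced distance close to $x$.

For random $k$-XORSAT the satisfiability threshold $\alpha_c$ is known [2, 3]. Above a smaller density $\alpha_d$ the solutions form well separated clusters, described by the solutions of the core that survives leaf removal [4–6]. These results give no sharp value for the separation. Mora and Mézard [7] computed extremal distances by the cavity method, and suggested that its finite temperature version should give the full weight enumerator. For LDPC codes their equations reduce to the replica prediction of Condamin [8] and of Di, Montanari and Urbanke [9]. According to that prediction, the typical enumerator of an irregular code is exponentially smaller than its ensemble average.

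The average itself is well understood [1, 10, 11], and it gives a lower bound on the minimum distance. Barak and Burshtein [12] and Rathi [13] applied the second moment method to regular codes, subject to an optimization that has to be checked for each ensemble. Correlation inequalities give one-sided bounds on the generating function of the weights [14, 15]. A generating function only determines the concave envelope of the enumerator exponent, and this envelope does not locate the minimum distance.

In this paper we prove the cavity formula, including its non-concave part. The proof has three ingredients.

- An entropy inequality for a single parity check shows that a correlated pair of solutions never has more conditional entropy than a single solution of smaller weight. This solves the second moment optimization for all degree distributions at once.
- A switching argument shows that the optimal local marginals come from a solution of the cavity equations with independent messages.
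- A multiscale argument turns assignments that violate $o(N)$ equations into exact solutions.

The moments are computed after conditioning on local neighbourhoods, an idea taken from [16–19].

Section II sets the notation and states the results. Section III proves the entropy inequality. Section IV derives a variational formula, which Section V identifies with the cavity formula. Section VI produces exact solutions, and Section VII treats minimal distances. Section VIII discusses what remains open.

## II. Notations, definitions and results

Logarithms are natural, $H$ is the Shannon entropy, $h$ is the binary entropy, and $f(\theta)=1/(1+e^\theta)$ is the inverse of $h'$. "Whp" means with probability tending to one.

The Tanner graph $G$ has $N$ variables $i$ with prescribed degrees $d_i$ and $M\sim\alpha N$ checks $a$ with prescribed degrees $k_a$, where $\alpha>0$. It is uniform among simple bipartite graphs with these degrees. We assume that:

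- the empirical degree laws converge to those of random variables $D$ and $K$, and every degree that occurs has positive limiting probability;
- $3\le k_a\le k_{\max}$, and $\sup_N N^{-1}\sum_i C^{d_i}<\infty$ for every $C$.

The configuration model is simple with probability bounded away from zero, so whp statements may be proved in it. The half-edges of checks are called *slots*, and a *switching* exchanges the partners of two slots. A word $\sigma\in\{0,1\}^N$ has weight $|\sigma|$ and has odd parity on $V(\sigma)$ checks. It is a solution if $V(\sigma)=0$.

Put $\bar d=\mathbb ED$, $\Lambda(z)=\mathbb Ez^D$, $\lambda=\Lambda'/\bar d$ and $\rho(z)=\mathbb E[Kz^{K-1}]/\mathbb EK$. Let $D'$ and $K'$ have generating functions $\lambda$ and $\rho$. A law $\pi$ on $[0,\infty]$ is a *cavity solution* with field $y\in[0,\infty)$ if
$$
\theta\overset{d}{=}y+\sum_{l=1}^{D'}u_l,\qquad \tanh\frac u2\overset{d}{=}\prod_{j=1}^{K'}\tanh\frac{\theta_j}2, \tag{1}
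$$
where $\theta$ and the $\theta_j$ have law $\pi$, the $u_l$ are copies of $u$, and all variables on each right-hand side are independent. Let $L=y+\sum_{l\le D}u_l$, and let $\mu_\theta$ be the law on even words proportional to $e^{-\theta\cdot\sigma}$. The weight and entropy of the solution are
$$
x(\pi)=\mathbb Ef(L),\qquad S(\pi)=\alpha\,\mathbb EH(\mu_{\theta_1,\dots,\theta_K})-\mathbb E\big[(D-1)h(f(L))\big].
$$
The cavity formula is
$$
s(x)=\sup\{S(\pi):\ y>0,\ x(\pi)\le x\},\qquad 0<x\le\tfrac12 . \tag{2}
$$

Frozen variables are governed by the functions
$$
F(z)=1-\lambda(1-\rho(z)),\qquad \varphi(z)=\big[\Lambda(1-\rho(z))-\alpha\,\mathbb P(\mathrm{Bin}(K,1-z)\ge2)\big]\log2 .
$$
Differentiation gives
$$
\varphi'(z)=\bar d\,\rho'(z)\,(F(z)-z)\log 2. \tag{3}
$$
Let $s_0$ be the largest of $0$ and the values of $\varphi$ at the fixed points of $F$ in $(0,1]$.

**Theorem 1.** *Let $0<x\le1/2$, and let $\mathcal N(x)$ be the number of solutions of weight at most $xN$.*

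*(a) For every $\varepsilon>0$, whp $\mathcal N(x)\le e^{N(s(x)+\varepsilon)}$, and at least $e^{N(s(x)-\varepsilon)}$ words of weight at most $xN$ have $V\le\varepsilon N$.*

*(b) If $s(x)>s_0$, then $N^{-1}\log\mathcal N(x)\to s(x)$ in probability. Whp almost all of these solutions have weight $xN-o(N)$, so the system is $x$-satisfiable.*

**Theorem 2.** *Assume that $D\ge2$, $\alpha<1$, $\lambda'(0)\rho'(1)<1$, and $\varphi<0$ at every fixed point of $F$ in $(0,1)$. Then $s_0=0$, and $x_{\min}=\inf\{x:s(x)>0\}$ lies in $(0,1/2)$. The set of reduced weights of solutions, intersected with $[0,1/2]$, converges in probability for the Hausdorff distance to*
$$
\{0\}\cup[x_{\min},1/2].
$$
*If moreover $D\ge3$ is bounded, the minimum distance is $(x_{\min}+o(1))N$ whp.*

By (3), the hypothesis on $\varphi$ follows from the others whenever $F$ has only one fixed point in $(0,1)$.

**Corollary 3.** *Consider random $k$-XORSAT with $k\ge3$, so that $K=k$ and $D$ is Poisson with mean $k\alpha$.*

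*(a) If $\alpha<\alpha_d$, then for every $x\in(0,1/2]$, whp every solution has $e^{Ns(x)+o(N)}$ solutions at distance $xN+o(N)$. If $\alpha_d<\alpha<\alpha_c$, the same holds whenever $s(x)$ exceeds the internal entropy $\varphi(z_+)$ of a cluster, where $z_+$ is the largest fixed point of $F$.*

*(b) Let $\alpha_d<\alpha<\alpha_c$, and measure distances by the fraction of core variables on which two solutions differ. The set of these distances in $[0,1/2]$ converges to $\{0\}\cup[x_{\min},1/2]$. Here $x_{\min}$ is computed for the Poisson law of parameter $k\alpha z_+^{k-1}$ conditioned to be at least $2$.*

Sections III–V, except for the strict inequality in Lemma 14, remain valid when checks of degree $2$ are allowed. We use this in Lemma 15.

## III. An entropy inequality for one parity check

For $\beta\in(0,\infty]$ and $\theta\in[0,\infty)^k$, let $\mu^\beta_\theta$ be the law on $\{0,1\}^k$ with weights $\exp(-\theta\cdot\sigma-\beta\mathbf 1\{\sigma\text{ odd}\})$, and let $\Xi_\beta(\theta)$ be its normalization. We use the convention $\infty\cdot0=0$, and omit $\beta$ when it is infinite. Under this law $\mathbb P(\sigma_i=1)=f(L_i)$, where
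$$
L_i=\theta_i+u_i,\qquad \tanh\frac{u_i}2=\tanh\frac\beta2\prod_{j\ne i}\tanh\frac{\theta_j}2 . \tag{4}
$$
For $p\in[0,1/2]^k$ define
$$
\Psi_\beta(p)=\max\big\{H(\sigma)-\beta\,\mathbb P(\sigma\text{ odd}):\ \mathbb P(\sigma_i=1)\le p_i\big\}=\inf_{\theta\ge0}\big[\theta\cdot p+\log\Xi_\beta(\theta)\big].
$$
The second expression is the Lagrange dual of the first. The function $\Psi_\beta$ is concave, nondecreasing and continuous, and its unique optimizer $\nu_p$ is continuous in $p$.

For $p>0$ we have $\nu_p=\mu^\beta_\theta$, where $\theta$ is a dual minimizer and a supergradient of $\Psi_\beta$. Either $f(L_i)=p_i$, or $\theta_i=0$ and $f(u_i)<p_i$. Since $0\le u_i\le\beta$, in both cases
$$
h'(p_i)-\beta\le\theta_i\le h'(p_i). \tag{5}
$$
In particular $\Psi_\beta(p)-\sum_ih(p_i)$ is nonincreasing in each $p_i$, and it is Lipschitz when $\beta<\infty$.

**Lemma 4.** *For $\beta=\infty$ and $r_1,r_2\ge0$,*
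$$
\log\Xi(r_1\theta_1,r_2\theta_2,\theta_3,\dots,\theta_k)\le\log\Xi(\theta)-\sum_{i=1,2}\theta_i\int_1^{r_i}f(rL_i)\,dr .
$$

*Proof.* By (4), $u_1$ is a concave nondecreasing function of $\theta_2$ that vanishes at $0$, and symmetrically for $u_2$. Move both multipliers from $1$ towards their targets at unit speed, each stopping on arrival.

While the $i$-th multiplier is moving and equals $r>1$, the other is at most $r$. The total field on $i$ is then at most $rL_i$, so the marginal of $i$ is at least $f(rL_i)$. While it is moving and equals $r<1$, these inequalities are reversed. The derivative of $\log\Xi$ in the $i$-th multiplier is $-\theta_i$ times this marginal. Integrating gives the claim. ∎

**Lemma 5.** *Let $\eta=(\eta_1,\dots,\eta_m)$ be independent variables with finitely many values. Let $U_1,\dots,U_k$ be subcollections, each $\eta_l$ belonging to at most two of them. Let $\sigma$ be an even word, coupled arbitrarily with $\eta$. Define $p'_i\in[0,1/2]$ by $h(p_i')=H(\sigma_i|U_i)$. Then $H(\sigma|\eta)\le\Psi(p')$.*

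*Proof.* For functions $q_i(U_i)\in[0,1/2]$, put
$$
\mathcal G(q)=\inf\ \mathbb E\Big[\sum_i\theta_iq_i+\log\Xi(\theta)\Big],
$$
where the infimum is over functions $\theta_i(U_i)\ge0$.

Let $\hat\sigma_i(U_i)$ be the more likely value of $\sigma_i$ given $U_i$, and let $q_i(U_i)$ be its error probability. Given $\eta$, the word $\sigma+\hat\sigma$ has a fixed parity. For $\theta\ge0$, the sum of $e^{-\theta\cdot\sigma}$ over odd words is at most the sum over even words. The Gibbs variational principle therefore gives $H(\sigma|\eta)\le\mathcal G(q)$.

It remains to prove $\mathcal G(q)\le\Psi(p')$, where $h(p'_i)=\mathbb Eh(q_i)$. Since $\mathcal G$ is monotone and $\Psi$ is continuous, we may assume $q>0$. We remove the variables $\eta_l$ one at a time. Suppose that $\eta_l$ belongs to no $U_i$ with $i\ge3$. Let $\bar U_i$ be $U_i$ without $\eta_l$, and define $\bar q_i(\bar U_i)\le1/2$ by $h(\bar q_i)=\mathbb E_{\eta_l}h(q_i)$. It suffices to show that $\mathcal G(q)\le\mathcal G(\bar q)$.

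Let $\bar\theta$ attain $\mathcal G(\bar q)$, with total fields $L_i$. Wherever $\bar\theta_i>0$, stationarity gives $\mathbb E[f(L_i)|\bar U_i]=\bar q_i<1/2$. There we set $r_i=h'(q_i)/h'(\bar q_i)$, and elsewhere we set $r_i=1$. Note that $r_i=1$ for $i\ge3$. We use $\theta_i=r_i\bar\theta_i$ as a trial function for $\mathcal G(q)$ and apply Lemma 4.

The map
$$
p\mapsto f(rh'(p))=\tfrac12\big[1-\tanh\big(r\operatorname{artanh}(1-2p)\big)\big]
$$
is convex on $(0,1/2]$ for $r\ge1$ and concave for $r\le1$. Indeed its derivative is $r\cosh^2v/\cosh^2rv$, with $v=\operatorname{artanh}(1-2p)$. By Jensen's inequality given $U_i$, whether $r_i\ge1$ or $r_i\le1$, we may replace $L_i$ by $h'(\bar q_i)$ in the upper bound. Using $h(f(L))=Lf(L)+\log(1+e^{-L})$, we obtain
$$
\mathcal G(q)-\mathcal G(\bar q)\le\sum_{i=1,2}\mathbb E\,\bar\theta_i\Big[r_iq_i-\bar q_i-\int_1^{r_i}f(rh'(\bar q_i))\,dr\Big]=\sum_{i=1,2}\mathbb E\,\frac{\bar\theta_i}{h'(\bar q_i)}\big[h(q_i)-h(\bar q_i)\big]=0,
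$$
where terms with $\bar\theta_i=0$ are omitted. ∎

The hypothesis on the $U_i$ is that of Finner's inequality [20]. The next result is related to Mrs. Gerber's lemma [21].

**Proposition 6.** *Let $\tau$ have law $\nu_p$ for some $p$, and let $\sigma$ be any word coupled with it. Define $p'_i\in[0,1/2]$ by $h(p_i')=H(\sigma_i|\tau_i)$. Then*
$$
H(\sigma|\tau)-\beta\,\mathbb P(\sigma\text{ odd})\le\Psi_\beta(p').
$$

*Proof.* Take first $\beta=\infty$ and $\sigma$ even. By continuity it suffices to treat $\tau\sim\mu_\vartheta$ with $0<\vartheta_i<\infty$. The case $k=2$ is an equality.

Let $k=3$ and $m_i=\mathbb E(-1)^{\tau_i}>0$. Any two coordinates of $\tau$ are positively correlated, so $m_1m_2\le m_3$, and likewise cyclically. Take independent bits with $\mathbb E(-1)^{\eta_3}=(m_1m_2/m_3)^{1/2}$, and cyclically. The even word $(\eta_2+\eta_3,\ \eta_1+\eta_3,\ \eta_1+\eta_2)$ has the same marginals as $\tau$, hence the same law. Realize $\tau$ in this way, with $\eta$ independent of $\sigma$ given $\tau$, and let $U_i=(\eta_j)_{j\ne i}$. Then $H(\sigma|\eta)=H(\sigma|\tau)$ and $H(\sigma_i|U_i)\le H(\sigma_i|\tau_i)$. Lemma 5 gives the result.

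For $k>3$, split $\sigma$ into the even words $(\sigma_1,\sigma_2,\sigma_*)$ and $(\sigma_*,\sigma_3,\dots,\sigma_k)$, and do the same for $\tau$. Both halves of $\tau$ have laws of the same form as before, and they are independent given $\tau_*$. Submodularity of entropy and induction give, with $h(q)=H(\sigma_*|\tau_*)$,
$$
H(\sigma|\tau)\le\Psi(p_1',p_2',q)+\Psi(q,p_3',\dots,p'_k)-h(q).
$$
Let $q',q''\le q$ be the marginals at $*$ of the two optimizers. Fix $\theta\ge0$, and let $e^{-v'},e^{-v''}\le1$ be the ratios of odd to even sums for $(\theta_1,\theta_2)$ and for $(\theta_3,\dots,\theta_k)$. By the Gibbs principle, applied conditionally on the bit $*$, the right-hand side is at most
$$
\theta\cdot p'+\log\big[\Xi(\theta_1,\theta_2)\,\Xi(\theta_3,\dots,\theta_k)\big]+h(q')+h(q'')-h(q)-v'q'-v''q''.
$$
With $\underline q=\min(q',q'')$, the last five terms are at most $h(\underline q)-(v'+v'')\underline q\le\log(1+e^{-v'-v''})$. The total is thus at most $\theta\cdot p'+\log\Xi(\theta)$, as required.

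For finite $\beta$, append the parity bit to $\sigma$ and to $\tau$. This turns $\mu^\beta_\vartheta$ into $\mu_{(\vartheta,\beta)}$. We get $H(\sigma|\tau)\le\Psi(p',q)$ for some $q\le\mathbb P(\sigma\text{ odd})$, and $\Psi(p',q)-\beta q\le\Psi_\beta(p')$. ∎

## IV. Distance landscape: a variational formula

### A. Counting with local types

Let $T$ be the Galton–Watson tree that is the local limit of $G$, rooted at a variable, a check or an edge as needed. A *belief* $b$ over a finite alphabet assigns a law $b_i$ to each variable of $T$, and to each check a joint law $b_a$ with marginals $b_i$. These laws are measurable functions of the rooted tree. Its Bethe entropy is
$$
\mathcal H(b)=\alpha\,\mathbb EH(b_a)-\mathbb E(d_i-1)H(b_i).
$$

The *$r$-type* of an edge of $G$ is the pair of non-backtracking trees of depth $r$ on its two sides, where a vertex of degree greater than $r$ is replaced by a marked leaf. The $r$-type of a vertex is the collection of the types of its edges. By induction on the depth, any rematching of half-edges that respects types produces the same types. Given the types, the matching is therefore uniform among those that respect them (cf. [18]).

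The *$r$-statistic* $Q$ of a word $\xi$ is the empirical law of (type, value) on variables and on checks, with the slots of a check listed in random order. Put
$$
\mathcal H_r(Q)=H(\xi_i|\text{type of }i)+\alpha H(\xi_a|\text{type of }a)-\bar d\,H(\xi_e|\text{type of }e).
$$
Suppose $Q$ has integer counts that agree on the two ends of each type of edge. Given the types, the expected number of words with statistic $Q$ is
$$
\exp\big(N\mathcal H_r(Q)+o(N)\big). \tag{6}
$$
To see this, choose the values on the variables, choose the values on the slots, and require the matching to respect them. The error is uniform and there are $e^{o(N)}$ statistics, because the number of vertex types is polylogarithmic in $N$.

A belief also has $r$-statistics, and $\mathcal H_r(b)\to\mathcal H(b)$ by martingale convergence. We compare words and beliefs through the distance $\mathrm{dist}=\sum_rc_r\|Q_r-Q_r'\|_{TV}$. The $c_r>0$ decrease so fast that a switching changes this distance by $O(1/N)$. Diagonal extraction and martingale convergence show that the set of beliefs is compact, and that whp every word is within $o(1)$ of a belief.

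**Lemma 7.** *Let $b$ be a belief, and let $R=R_N\to\infty$ slowly enough.*

*(i) Whp there is an $R$-statistic within $o(1)$ of $b$ for which the expected number of words, given the $R$-types, is $e^{N\mathcal H(b)+o(N)}$.*

*(ii) For every $\varepsilon>0$, some neighbourhood of $b$ contains whp at most $e^{N(\mathcal H(b)+\varepsilon)}$ words. The same bound holds whp for the expectation of this number given the $R$-types.*

*Consequently $\mathcal H$ is upper semicontinuous.*

*Proof.* For (i), round the statistic of $b$, change $o(N)$ slot values to make the edge counts agree, and apply (6). For (ii), choose $r$ with $\mathcal H_r(b)<\mathcal H(b)+\varepsilon/2$, and apply (6) and Markov's inequality given the $r$-types. Applying (i) to any belief in the neighbourhood given by (ii) proves semicontinuity. ∎

### B. The second moment

Call $g\in C^1[0,1]$ *admissible* if $g(0)=0$ and $g'>0$. Define
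$$
Z_\beta=\sum_\sigma e^{-Ng(|\sigma|/N)-\beta V(\sigma)},\qquad \Phi_\beta(g)=\max_b\big[\mathcal H(b)-\alpha\beta\,\mathbb Eb_a(\text{odd})-g(\mathbb Eb_i(1))\big].
$$
The maximum is over binary beliefs, and it exists by Lemma 7. A *profile* is a measurable function $p_i\in[0,1/2]$ of the tree rooted at $i$. Write $p_a=(p_i)_{i\in a}$ and
$$
\mathcal S_\beta(p)=\alpha\,\mathbb E\Psi_\beta(p_a)-\mathbb E(d_i-1)h(p_i)\ \le\ \mathbb Eh(p_i).
$$

**Lemma 8.** *Every belief satisfies $\mathcal H(b)-\alpha\beta\,\mathbb Eb_a(\text{odd})\le\mathcal S_\beta(p)$ with $p_i=\min(b_i(0),b_i(1))$. Conversely, for every profile $p$ there is a belief with $b_i(1)\le p_i$ for which the reverse inequality holds.*

*Proof.* The first claim is Proposition 6 with $\tau=0$.

For the second, let $q_{ia}\le p_i$ be the marginals of $\nu_{p_a}$. Put $\tilde p_i=\min_{a\ni i}q_{ia}$, leaving isolated variables unchanged. By (5),
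$$
\Psi_\beta(\tilde p_a)\ge\Psi_\beta(p_a)-\sum_{i\in a}\big[h(q_{ia})-h(\tilde p_i)\big].
$$
At each non-isolated variable one of these losses vanishes, so they sum to at most $(d_i-1)[h(p_i)-h(\tilde p_i)]$. Hence $\mathcal S_\beta(\tilde p)\ge\mathcal S_\beta(p)$. Iterate this operation. At the decreasing limit, continuity of $\nu$ gives $q_{ia}=p_i$, so the laws $\nu_{p_a}$ form a belief. ∎

**Proposition 9.** *Let $b$ attain $\Phi_\beta(g)$, with $\beta\le\infty$.*

*(i) Every belief $b^{(2)}$ on pairs whose two marginals are $b$ has $\mathcal H(b^{(2)})\le2\mathcal H(b)$, with equality only for $b\otimes b$.*

*(ii) Whp there are $e^{N\mathcal H(b)-o(N)}$ words within $o(1)$ of $b$.*

*(iii) Whp $N^{-1}\log Z_\beta\le\Phi_\beta(g)+o(1)$, with equality if $\beta<\infty$.*

*Proof.* Put $p_i=b_i(1)$. Since $g$ is strictly increasing, Lemma 8 shows that $p\le1/2$, that $b_a=\nu_{p_a}$, and that $p$ maximizes $\mathcal S_\beta(p)-g(\mathbb Ep_i)$ over all profiles. In particular $\mathcal S_\beta(p')<\mathcal S_\beta(p)$ whenever $p'\le p$ and $p'\ne p$.

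Given $b^{(2)}$, define $p'$ by $h(p_i')=H(\sigma_i|\tau_i)$, so that $p'\le p$. Proposition 6 gives
$$
\mathcal H(b^{(2)})-2\mathcal H(b)\le\mathcal S_\beta(p')-\mathcal S_\beta(p)\le0 .
$$
Equality forces independence at the variables, and then at the checks. This proves (i).

Let $X$ count the words with the statistic of Lemma 7(i), and condition on the $R$-types. By (i), Lemma 7(ii) and compactness, whp $\mathbb EX^2\le e^{o(N)}(\mathbb EX)^2$. The Paley–Zygmund inequality gives $X\ge e^{N\mathcal H(b)-o(N)}$ with probability at least $e^{-o(N)}$. By concentration of measure on permutations [22], whp the graph is within $o(N)$ switchings of one where this holds. These switchings change distances by $o(1)$, which proves (ii).

Part (iii) follows from Lemma 7(ii), compactness and (ii). ∎

The *star* of a variable $o$ consists of its checks. Their other slots form its *rim*. Let $b_\star$ be the law of the rim word obtained by drawing $\sigma_o$ from $b_o$ and then filling each check independently from $b_a(\cdot|\sigma_o)$.

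**Lemma 10.** *Let $b$ attain $\Phi_\beta(g)$. For all $\eta>0$ and $d$, and all large $r_0$, there is $\varepsilon>0$ such that whp the following holds. Let $\nu$ be any probability measure on words within $\varepsilon$ of $b$, with atoms at most $e^{-N(\mathcal H(b)-\varepsilon)}$. Then for all but $\eta N$ variables of degree at most $d$, the $\nu$-law of the rim word is within $\eta$ of the conditional mean of $b_\star$ given the $r_0$-types of the checks in the star.*

*Proof.* Draw $(\sigma,\tau)$ from $\nu\otimes\nu$. If $\varepsilon<c/3$, any set of at most $e^{N(2\mathcal H(b)-c)}$ pairs has exponentially small probability. By Proposition 9(i) and Lemma 7, the pair therefore lies in any prescribed neighbourhood of $b\otimes b$, provided $\varepsilon$ is small.

Fix a bounded function of the $r_0$-types and the pair values on a star of degree at most $d$. In the count (6) at a level $r\gg r_0$, condition also on the values of variables and slots. The matching is uniform among compatible ones, and a compatible switching changes only two stars. By Azuma's inequality, the average of the function over stars deviates from its mean by more than a given amount with probability at most $2e^{-cN}$, where $c$ does not depend on $r$.

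For large $r$ and statistics near $b\otimes b$, this mean is close to the expectation under $b_\star\otimes b_\star$, and $\mathcal H_r<2\mathcal H(b)+c/2$. So the pairs with a deviating average are also negligible.

It follows that for each rim word $\zeta$, the averages of $\nu(\zeta)$ and $\nu(\zeta)^2$ over stars with given $r_0$-types are close to the conditional means of $b_\star(\zeta)$ and $b_\star(\zeta)^2$. The mean conditional variance of $b_\star(\zeta)$ tends to zero as $r_0\to\infty$. Chebyshev's inequality concludes the proof. ∎

## V. The cavity equations

### A. Identification of the optimum

The *soft* cavity equations are (1) with the additional factor $\tanh(\beta/2)$ of (4).

**Lemma 11.** *Let $\beta<\infty$ and let $b$ attain $\Phi_\beta(g)$. Then $b_a=\mu^\beta_\theta$, where the fields $\theta_{i\to a}$ entering a check are independent of each other and of its degree. Their common law $\pi_\beta$ solves the soft equations with $y=g'(\mathbb Eb_i(1))$, and $b_i(1)=f(y+\sum_{a\ni i}u_{a\to i})$.*

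*Proof.* By (5), $\mathcal S_\beta(p)$ equals $\mathbb Eh(p_i)$ plus a Lipschitz term. The optimal profile is therefore almost surely positive. The dual minimizer $(\theta_{i\to a})_{i\in a}$ is unique, so it is the gradient of $\Psi_\beta$, and $h'(p_i)=\theta_{i\to a}+u_{a\to i}$.

The derivative of the objective in $p_i$ is $h'(p_i)-\sum_au_{a\to i}-y$. It would be negative at $p_i=1/2$, so $p_i<1/2$ and the derivative vanishes. Thus
$$
\theta_{i\to a}=y+\sum_{a'\ni i,\ a'\ne a}u_{a'\to i}. \tag{7}
$$
We must still show that $\theta_{i\to a}$ depends only on the branch behind $i$.

Let $\nu_G$ be the Gibbs measure of $Z_\beta$ with the extra weight $e^{-\epsilon_NN\,\mathrm{dist}(\sigma,b)}$, where $\epsilon_N\to0$ slowly. By Proposition 9 it satisfies the hypotheses of Lemma 10, up to $o(1)$ in total variation. So does its conditioning on any event whose probability is bounded below.

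Choose two uniform edges $(j,a)$ and $(j',a')$, and switch them to obtain $G'$. The graph $G'$ with its two marked slots has the same law as $G$ with its two marked slots. On the event $\sigma_j=\sigma_{j'}=0$, the weights for $G$ and $G'$ agree up to a factor $1+O(\epsilon_N)$. The two conditional measures are therefore asymptotically equal.

Apply Lemma 10 to $\nu_G$, then to $\nu_G(\cdot|\sigma_{j'}=0)$, and do likewise in $G'$. In the limit we find that $b_a(\cdot|\sigma_j=0)$ is almost surely unchanged when the branch behind $j$ is replaced by an independent copy. This conditional law determines $\theta_{i\to a}$ for $i\ne j$, since the word with a single $1$ at $i$ has relative weight $e^{-\beta-\theta_{i\to a}}$.

Hence $\theta_{i\to a}$ is a function of $k_a$ and of the branch behind $i$. Then $u_{a\to i}$ is a function of the branch behind $a$, and (7) removes the dependence on $k_a$. ∎

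The converse direction needs the property called endogeny in [23].

**Lemma 12.** *If $\pi$ solves (1) with $y>0$, there is a belief $b^\pi$, supported on even words, with weight $x(\pi)$ and $\mathcal H(b^\pi)=S(\pi)$. It has $b^\pi_a=\mu_\theta$ with independent fields of law $\pi$.*

*Proof.* Fix $R$ generations of the tree, and feed them with independent fields $\theta_j\ge y$ of law $\pi$. We show that the conditional variance of $w=e^{-\theta}$ at the root tends to zero. The stationary messages are then functions of the tree, and they define $b^\pi$.

Put $\psi(\theta)=-\log\tanh(\theta/2)$, so that $\sinh\psi(\theta)=1/\sinh\theta$. At a check, $\psi(u)=\sum_j\psi(\theta_j)$ and $\partial u/\partial\theta_j=\sinh u/\sinh\theta_j$. Superadditivity of $\sinh$ gives $\sum_j(\partial u/\partial\theta_j)^2\sinh\theta_j\le\sinh u$. At a variable, $\sum_l\sinh u_l\le\sinh(\theta-y)\le e^{-y}\sinh\theta$. By the chain rule,
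$$
\sum_j(\partial\theta/\partial\theta_j)^2\sinh\theta_j\le e^{-yR}\sinh\theta ,
$$
where the sum runs over generation $R$.

As a function of one input $w_j=e^{-\theta_j}$, the output $w$ is a composition of maps $v\mapsto qv$ and $v\mapsto(v+q)/(1+qv)$ with $q\in[0,1]$. It is therefore nondecreasing, and of the form $(c_1+c_2w_j)/(c_3+c_4w_j)$ with $0\le c_4\le c_3$. This gives $w-w|_{w_j=0}\le2w_j\,\partial w/\partial w_j=2w\,\partial\theta/\partial\theta_j$. Hence
$$
\sum_j\big(w-w|_{w_j=0}\big)^2\le2e^{-yR}/\sinh y .
$$
This extends to infinite fields by continuity. By the one-sided Efron–Stein inequality, the same quantity bounds the variance. ∎

**Proposition 13.** *For every admissible $g$ there is a cavity solution $\pi$, with $y=g'(x(\pi))$, such that $b^\pi$ attains $\Phi_\infty(g)$. Moreover*
$$
s(x)=\sup\{\mathcal S_\infty(p):\mathbb Ep_i\le x\},
$$
*and $s$ is continuous and nonnegative.*

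*Proof.* Take a limit point $\pi$ of $\pi_\beta$ as $\beta\to\infty$, on the compact space $[0,\infty]$. The recursion and the entropies are continuous there, and $\beta\mu^\beta_\theta(\text{odd})\le\beta2^ke^{-\beta}$. So $\pi$ solves (1), and
$$
S(\pi)-g(x(\pi))=\lim_{\beta\to\infty}\Phi_\beta(g)\ge\Phi_\infty(g).
$$
By Lemma 12, $b^\pi$ is a maximizer.

Call the supremum in the statement $s^*(x)$. It is nonnegative, as $p=0$ shows. It is continuous, since replacing $p$ by $(1-\varepsilon)p$ changes $\mathcal S_\infty$ uniformly little. Lemmas 8 and 12 give $s\le s^*$. For $x'<x$, take
$$
g(v)=\varepsilon v+B(v-x')_+^2,\qquad B(x-x')^2>\log2. \tag{8}
$$
The corresponding solution has $x(\pi)\le x$ and $S(\pi)\ge\Phi_\infty(g)\ge s^*(x')-\varepsilon$. Thus $s=s^*$. ∎

*Proof of Theorem 1(a).* The upper bound follows from Lemma 7(ii), Lemma 8 and Proposition 13. The lower bound is Proposition 9(ii) with $\beta=\infty$ and $g$ as in (8), whose maximizers have weight less than $x$. ∎

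### B. Zero field and frozen variables

**Lemma 14.** *Let $\pi$ solve (1) with $y=0$, and let $z=\mathbb P(\theta>0)$. Then $F(z)=z$ and $S(\pi)\le\varphi(z)$. The inequality is strict if $z=1$, $K\ge3$ and $\mathbb P(\theta<\infty)>0$.*

*Proof.* The identity $F(z)=z$ is read off from (1). We claim that when at most one $\theta_i$ vanishes,
$$
H(\mu_\theta)\le\sum_i\frac{\theta_i}{L_i}\,h(f(L_i)), \tag{9}
$$
where terms with $L_i=\infty$ count as zero. Infinite coordinates can be deleted, so assume there are none.

The function $\theta/(\psi(\theta)\sinh\theta)$ is strictly increasing, because its logarithmic derivative is $1/\theta-\coth\theta+\sinh\psi/\psi>0$. We have $u_i\le\theta_j$ for $j\ne i$, and $\psi(u_i)=\sum_{j\ne i}\psi(\theta_j)$. When $u_i>0$ it follows that $\sum_{j\ne i}\theta_j/\sinh\theta_j\ge u_i/\sinh u_i$, that is, $\sum_j\theta_j\partial_ju_i\ge u_i$.

Hence $L_i(r\theta)\ge rL_i(\theta)$ for $r\ge1$, and
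$$
\log\Xi(\theta)=\int_1^\infty\sum_i\theta_if(L_i(r\theta))\,dr\le\sum_i\frac{\theta_i}{L_i}\log(1+e^{-L_i}).
$$
Adding $\sum_i\theta_if(L_i)$ gives (9). The inequality is strict when there are at least three fields, all finite and positive.

If two or more fields vanish, then all $u_i=0$ and $H(\mu_\theta)=\sum_ih(f(L_i))-\log2$.

Insert these bounds in $S(\pi)$ and group the terms by variables. A variable with $0<L<\infty$ contributes nothing, because $\sum_a\theta_{i\to a}=(d_i-1)L$. A variable with $L=0$ contributes $\log2$. A check with two or more vanishing fields contributes $-\log2$. The total is $\varphi(z)$. ∎

**Lemma 15.** *If $\pi$ solves (1) with $y>0$ and $z=\mathbb P(\theta=\infty)>0$, then $S(\pi)\le s_0$.*

*Proof.* Again $F(z)=z$. If $z=1$, only isolated variables contribute, and $S(\pi)\le\varphi(1)$.

Otherwise put $\hat z=\rho(z)$, and consider the ensemble of unfrozen variables. Its variable degrees have generating function proportional to $v\mapsto\Lambda((1-\hat z)v)$. Its check degrees have the law $\mathrm{Bin}(K,1-z)$ conditioned to be at least $2$.

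Conditioning in (1) on which messages are finite shows that $z\delta_\infty+(1-z)\pi'$ solves the original equations exactly when $\pi'$ solves the new ones. The entropy of the former is $\Lambda(1-\hat z)$ times that of the latter.

Apply Proposition 13 to the new ensemble with $g(v)=\varepsilon v$, and let $\varepsilon\to0$. This gives a zero-field solution whose entropy is at least that of every solution with $y>0$. Adding back the atom at $\infty$, we get a zero-field solution of the original equations with entropy at least $S(\pi)$ and $\mathbb P(\theta>0)\ge z$. Lemma 14 concludes. ∎

**Lemma 16.** *Suppose $s(x)=s(x')$ with $0<x<x'\le1/2$. Put $g_\beta(v)=e^{-3\beta}v+B(v-x)_+^2$, with $B(x'-x)^2>\log 2$. Every limit point $\pi$ of the corresponding $\pi_\beta$ is a zero-field solution with $\mathbb P(\theta>0)>0$ and $S(\pi)\ge s(x)$. In particular $s(x)\le s_0$.*

*Proof.* The limit satisfies $S(\pi)-B(x(\pi)-x)_+^2\ge s(x)\ge0$, so $x(\pi)\le x'$. Its field is $y=2B(x(\pi)-x)_+$. If $y>0$, then $S(\pi)\le s(x')=s(x)$, which is a contradiction. So $y=0$ and $x(\pi)\le x<1/2$, which forces $\mathbb P(\theta>0)>0$. The last claim follows from Lemma 14. ∎

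## VI. From approximate to exact solutions

A violated check cannot in general be repaired by a local change. Instead we raise the penalty $\beta$ gradually from a constant to order $N$, and show that the total loss is small. To control it we add auxiliary random constraints, whose density decreases as the penalty grows. Comparing a local constraint with added random ones is an idea from the study of sharp thresholds [24, 25].

**Proposition 17.** *Let $g$ and $\pi$ be as in Proposition 13. If $\Phi_\infty(g)>0$ and $\pi$ has no atom at $\infty$, then $N^{-1}\log Z_\infty\to\Phi_\infty(g)$ in probability.*

*Proof of Theorem 1(b).* Take $g$ as in (8) with $s(x')-\varepsilon>s_0$. By Lemma 15, Proposition 17 applies. Words of weight above $xN$ contribute at most $1$ to $Z_\infty$. So whp $\mathcal N(x)\ge e^{N(s(x')-2\varepsilon)}$, and we let $x'\uparrow x$ and $\varepsilon\downarrow 0$. By Lemma 16, $s(x'')<s(x)$ for every $x''<x$. Part (a) then shows that solutions of weight at most $x''N$ are exponentially fewer. ∎

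In this section, constants $C$ and $c$ depend only on the ensemble and on $g$.

Fix a positive variable degree $d_0$, odd if possible. If all variable degrees are even, the equations sum to zero. In that case we declare one check $a_0$ *idle* and stop counting it in $V$, which does not change the solutions.

The rim of a star is divided into *blocks*, one per check, each of size at least $2$. The *star code* is the set of rim words whose blocks all have the same parity.

### A. A mixing lemma

Consider $n$ positions, made up of $t\ge2$ rims with $d_0$ blocks each, $\ell$ extra blocks, and $n_0\le k_{\max}$ free positions. All blocks have between $2$ and $k_{\max}$ positions. Assume that $d_0$ is odd or $n_0\ge2$.

Let $\mathcal C^0$ be the set of words that lie in the star code on each of the $t$ rims. Define $\mathcal C\subset\mathcal C^0$ by requiring that the extra blocks have either (I) equal parities or (II) prescribed parities. Put $\gamma=3$ in case (I) if $d_0$ is odd or $n_0\ge3$. Put $\gamma=2$ in all other cases.

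**Lemma 18.** *Let $\Pi$ be a uniform permutation of the positions, and let $\zeta$ be an independent uniform element of $\mathcal C^0$. For every real function $w$ on $\{0,1\}^n$,*
$$
\mathbb P\Big(w(\Pi\zeta)>\max_{\omega\in\mathcal C}w(\Pi\omega)\Big)\le C^{\ell+1}t^{-\gamma}\log t .
$$

*Proof.* We may assume that $t$ is large and $\ell\le\log t$, so that $n\asymp t$. Call a word *balanced* if its weight is within $n^{0.6}$ of $n/2$. Let $J$ be a set of balanced words, of density $q$ in $\{0,1\}^n$. Let $X(J)$ be the fraction of $\omega\in\mathcal C$ with $\Pi\omega\in J$. We first prove that
$$
X(J)=q(1+o(1))+W,\qquad \mathbb EW^2\le C^{\ell+1}qt^{-\gamma}, \tag{10}
$$
where the $o(1)$ is deterministic and uniform in $J$. The same proof applies to the analogous fraction $X^0(J)$ for $\mathcal C^0$.

Fourier expansion gives $X(J)=\sum_U\pm\widehat{\mathbf 1_J}(\Pi U)$. Here $U$ runs over unions of blocks with an even number of blocks from each rim and, in case (I), an even number of extra blocks. The empty set contributes $q$. By Parseval's identity, the term $U$ has $L^2$ norm at most $q^{1/2}\binom n{|U|}^{-1/2}$.

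Let $B=td_0$, and let $j$ be the number of rim blocks in $U$. Since blocks have size at least $2$, we have $\binom n{|U|}\ge\binom{2B}{2j}\ge\binom Bj^2$. We distinguish four ranges.

*Terms with $4\le j\le B-4$.* Their total norm is at most $2^\ell q^{1/2}\sum_jP_j$, where $P_j$ is the probability that a uniform $j$-set of blocks meets each rim evenly. For small $j/B$ we have $P_j\le(Cj/t)^{j/2}$, since such a set meets at most $j/2$ rims. For $j/B$ bounded away from $0$ and $1$,
$$
P_j\le(B+1)\Big(\frac{1+|1-2j/B|^{d_0}}2\Big)^t\le e^{-ct}.
$$
For $j/B$ near $1$, $P_j=0$ if $d_0$ is odd, and $P_j=P_{B-j}$ if $d_0$ is even. Thus $\sum_jP_j=O(t^{-2})$.

*Terms with $j>B-4$.* These occur only for even $d_0$. There are at most $2^\ell$ of them with $j=B$, each missing at least $n_0$ positions. There are $O(2^\ell t)$ with $j=B-2$, each missing at least $n_0+4$ positions. Their total norm is $O(2^\ell q^{1/2}t^{-n_0/2})$.

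*Terms with $j\le2$ that contain an extra block.* Those with $j=2$ number $O(2^\ell t)$ and have $|U|\ge6$. Those with $j=0$ number at most $2^\ell$, and have $|U|\ge4$ in case (I) and $|U|\ge2$ in case (II). Their total norm is $O(2^\ell q^{1/2}t^{-\gamma/2})$.

*Terms with $j=2$ and no extra block.* They split into $O(1)$ families, each consisting of at most $t$ disjoint sets of a common bounded size $v\ge4$. The normalized nontrivial eigenvalues of the Kneser graph on $v$-sets are at most $v/(n-v)$ in absolute value [26]. So the correlation between two terms of a family is $O(1/n)$, and the sum over a family has variance $O(t\cdot qt^{-4})$.

To bound the mean of this sum, note that for a balanced word $\omega$ the average of $(-1)^{U\cdot\omega}$ over $v$-sets $U$ is $O(n^{-0.4v})$. This follows by extracting the coefficient of $\xi^v$ in $(1-\xi)^{|\omega|}(1+\xi)^{n-|\omega|}$. The mean is therefore $O(tqn^{-1.6})=o(q)$. This completes the proof of (10).

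By (10), $\mathbb P(X(J)=0)\le C^{\ell+1}t^{-\gamma}/q$. If $J'$ is a set of balanced words with $|J'|\le2|J|$, the Cauchy–Schwarz inequality then gives
$$
\mathbb E\big[X^0(J')\mathbf 1\{X(J)=0\}\big]\le C^{\ell+1}t^{-\gamma}. \tag{11}
$$

Order the balanced words by decreasing $w$, and let $J_r$ be the first fraction $2^{-r}$ of them, rounded up. If the event of the lemma occurs and $\Pi\zeta\in J_r\setminus J_{r+1}$, then $X(J_{r+1})=0$. Sum (11) over $r<r_1=\lceil3\log_2t\rceil$. By (10), $\mathbb P(\Pi\zeta\in J_{r_1})\le C^{\ell+1}t^{-\gamma}$. Finally, by Hoeffding's inequality, $\zeta$ is unbalanced with probability at most $2e^{-cn^{0.2}}$. ∎

### B. The density of violations

A *pin* consists of a uniform variable of degree $d_0$, called its *centre*, and a uniform word of its star code. A word $\sigma$ violates the pin if it differs from that word on the rim. (On a multigraph, a pin whose centre has a multiple edge is ignored.)

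Take $m$ independent pins, let $V'(\sigma)$ count the violated ones, and put
$$
Z(m)=\sum_\sigma e^{-Ng(|\sigma|/N)-\beta V-\kappa V'},\qquad Y(\beta,\kappa,m)=\frac1N\,\mathbb E\log_+Z(m).
$$
The expectation is over simple graphs. The function $Y$ takes values in $[0,\log2]$ and is nonincreasing in each argument.

**Lemma 19.** *Let $\delta=m/N$, $\kappa\le\min(\beta,2N)$ and $2\le t\le\min(m,c\kappa)$. Put $\Delta=N[Y(\beta,\kappa,m-t)-Y(\beta,\kappa,m)]$ and*
$$
\mathcal R=\frac\Delta\kappa+\frac t{\kappa\delta}+t\delta+\kappa\delta^2+\frac{\kappa\delta\log t}{t^2}.
$$
*Then $-\kappa\,\partial_\kappa Y\le C\mathcal R$ and $-\kappa\,\partial_\beta Y\le C(\mathcal R+\kappa t^{-3}\log t)$.*

*Proof.* Draw $\sigma$ from the Gibbs measure of $Z(m)$. The two quantities are the expectations of $\kappa V'/N$ and $\kappa V/N$ on the event $Z(m)>1$. On this event, words with $\kappa(V+V')>2N$ contribute $O(e^{-N})$. So we restrict to
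$$
\mathcal E_0=\{Z(m)>1,\ \kappa(V+V')\le2N\}.
$$

*Step 1: gadgets.* The *gadget* of a pin has as *inner variables* its centre and the variables on its rim. It contains the pin and all checks adjacent to inner variables. The pin is *clean* if these variables and checks form a tree, and the checks include neither $a_0$ nor a check containing the centre of another pin.

By the moment assumption, a pin is unclean with probability $O(\delta)$, and the unclean gadgets have expected total size $O(m\delta)$. Violations inside them contribute $O(\kappa\delta^2)$.

*Step 2: test pins.* Call the last $t$ pins *test pins*. Let $\mathcal E\subset\mathcal E_0$ be the event that:

1. $Z(m)\ge e^{-\kappa/4}Z(m-t)$;
2. the test pins are clean, and $a_0$ contains no centre;
3. $\sigma$ violates nothing in the gadgets of the test pins.

A check lies in at most $k_{\max}$ clean gadgets. On $\mathcal E_0$, therefore, only $O(N/\kappa)$ clean gadgets contain a violation. Markov's inequality for the first condition, and exchangeability of the pins for the third, give
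$$
\mathbb P(\mathcal E_0\setminus\mathcal E)\le C\big(\Delta/\kappa+t\delta+t/(\kappa\delta)\big).
$$
On $\mathcal E_0$ the quantities being averaged are at most $2$. So $\mathcal E_0\setminus\mathcal E$ contributes $O(\mathcal R)$.

On $\mathcal E$, every violation not yet counted lies in a gadget $\Gamma$ of one of two kinds:

- (I) the star of a variable $o$ whose checks contain no centre, with $o$ as its only inner variable;
- (II) the gadget of a clean pin that is not a test pin.

Indeed, take any variable $o$ of a violated check. If the star of $o$ contains a centre, then $o$ is inner in the gadget of that pin. Violated pins occur only in kind (II).

*Step 3: rematching.* Fix the variable or the pin that defines $\Gamma$. Consider the region formed by $\Gamma$, the $t$ test stars and $a_0$. Its inner variables are those of $\Gamma$ and the test centres. Call its other slots *open*.

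The open slots consist of $t$ rims, the $\ell$ outer blocks of $\Gamma$, and the free slots of $a_0$. They are attached to variables that are neither inner nor centres. This property is preserved when their partners are permuted.

Pass to the configuration model, at the cost of a constant factor, and drop the requirement that $\mathcal E$ holds, retaining only the shape of the region and this property. Condition on everything except the test words and the bijection between the open slots and their set of partners. These are then independent and uniform.

For an assignment $\omega$ of bits to the partners, let $w(\omega)$ be the partition function of the non-inner variables subject to $\omega$. It includes the term $g$, with inner variables counted as $0$, and all checks and pins outside the region. The function $w$ is fixed by the conditioning.

Let $\mathcal C$ be the set of words on the open slots that can be completed on the inner variables so as to satisfy $\Gamma$ and the checks of the test stars. It is a code of the form (I) or (II) of Lemma 18. Since $g$ is Lipschitz,
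$$
Z(m-t)\ge e^{-C(t+|\Gamma|)}\max_{\omega\in\mathcal C}w(\Pi\omega).
$$
The words that satisfy the test pins and violate something in $\Gamma$ have total weight at most
$$
e^{-\kappa+C(t+|\Gamma|)}\max w(\Pi\omega),
$$
where the maximum is over those $\omega$ that agree with the test words.

Apply Lemma 18, paying a factor $2^{k_{\max}(\ell+1)}$ for the positions outside the test rims. The second maximum exceeds the first with probability at most $C^{|\Gamma|}t^{-\gamma}\log t$. When it does not, and the first condition of $\mathcal E$ holds, these words have Gibbs probability at most $e^{-3\kappa/4+C(t+|\Gamma|)}\le C^{|\Gamma|}t^{-3}$.

*Step 4: summation.* The size $|\Gamma|$ has bounded exponential moments. Gadgets of kind (II) therefore contribute $O(mt^{-2}\log t)$ expected violations. Gadgets of kind (I) have $\gamma=3$, except for at most $k_{\max}$ stars that contain $a_0$. They contribute $O((Nt^{-3}+t^{-2})\log t)$. Multiplying by $\kappa/N$ finishes the proof. ∎

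### C. Proof of Proposition 17

*The starting point.* Fix $A,\eta>0$. We claim that for all large $\kappa_0$ and every finite $\beta$,
$$
\liminf_{N\to\infty}Y(\beta,\kappa_0,\lfloor AN/\kappa_0\rfloor)\ge\Phi_\infty(g)-A\eta. \tag{12}
$$
Take the family of words given by Proposition 9(ii) for $b^\pi$. Each of them violates $o(N)$ checks.

All fields are finite, so almost surely $b^\pi_\star$ gives positive probability to every word of the star code. By Lemma 10 there are $q,\varepsilon>0$ with the following property, whp. For every subfamily of relative size at least $e^{-\varepsilon N}$, a random pin is satisfied by a fraction at least $q$ of the subfamily with probability at least $1-\eta$.

Reveal the pins one at a time. If a fraction at least $q$ of the current family satisfies the pin, restrict the family to those words. Otherwise keep the family and pay the penalty $\kappa_0$. When $(A/\kappa_0)\log(1/q)<\varepsilon$, the family never becomes too small. The expected loss per variable is at most $(A/\kappa_0)\log(1/q)+A\eta$. Running this argument with $\eta/2$ proves (12).

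*The iteration.* Put
$$
\kappa_j=2^j\kappa_0,\qquad \delta_j=2^{-0.55j}A/\kappa_0,\qquad t_j=\lceil(\kappa_j\delta_j)^{0.8}\rceil .
$$
Let $\beta=\max(\kappa,\kappa_{j_1})$, for an index $j_1$ chosen below. Let $Y_j$ be the value of $Y$ at $\kappa=\kappa_j$ and $m=\lfloor\delta_jN\rfloor$.

While $\kappa_j<N$, integrate Lemma 19 with $t=t_j$ over $\kappa\in[\kappa_j,\kappa_{j+1}]$, and average over $m\in(\delta_{j+1}N,\delta_jN]$. Its hypotheses hold when $A$ and $\kappa_0/A$ are large. The average of $\Delta$ is $O(t_j/\delta_j)$ by telescoping. By monotonicity in $m$,
$$
Y_j-Y_{j+1}\le C\Big[(\kappa_j\delta_j)^{-0.2}+\kappa_j\delta_j^2+\mathbf 1\{j\ge j_1\}\,\kappa_jt_j^{-3}\log t_j\Big].
$$
The first term is $A^{-0.2}2^{-0.09j}$, and the second is $A^2\kappa_0^{-1}2^{-0.1j}$. For fixed $A$ and $\kappa_0$, the third is $O(j2^{-0.08j})$.

Choose $A$ large, then $\eta$ small, then $\kappa_0$ large, then $j_1$ large. The loss in (12) and the sum of all these losses are then arbitrarily small, uniformly in large $N$.

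Stop at the first $j$ with $\kappa_j\ge N$. There $Z(m)\le Z_\infty+2^Ne^{-N}$, and $Z_\infty\ge1$. Hence $\liminf N^{-1}\mathbb E\log Z_\infty\ge\Phi_\infty(g)$. The variable $N^{-1}\log Z_\infty$ is bounded, and whp it is at most $\Phi_\infty(g)+o(1)$ by Proposition 9(iii). It therefore converges to $\Phi_\infty(g)$ in probability. ∎

## VII. Minimal distance and distances between clusters

*Proof of Theorem 2.* We have $\varphi(1)=0$, so $s_0=0$. The profile $p=1/2$ gives $s(1/2)\ge(1-\alpha)\log2>0$. By continuity, $x_{\min}<1/2$.

For a solution of the soft or hard equations, put $m=\mathbb Ee^{-\theta}$ and $\hat m=\mathbb Ee^{-u}$. The inequality $(v+q)/(1+vq)\le v+q$ gives
$$
m\le\hat m\le\rho'(1)m+e^{-\beta},\qquad m\le\lambda(\hat m). \tag{13}
$$
Since $\lambda(0)=0$ and $\lambda'(0)\rho'(1)<1$, either $m\ge c$ or $\hat m=O(e^{-\beta})$.

In the hard case, a solution with $S(\pi)>0$ therefore has $m\ge c$. Its weight is bounded away from zero, because $\mathbb E[De^{-L}]=\bar d\,m\hat m$ and $e^{-L}\le2f(L)$. Thus $x_{\min}>0$. By Theorem 1(b), every $x\in(x_{\min},1/2]$ is attained.

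Now fix $0<\varepsilon<x<x_{\min}$. We must exclude solutions with weight in $[\varepsilon N,xN]$. Lemma 16 applies at $x$. By Lemma 14 and the hypothesis on $\varphi$, the laws $\pi_\beta$ converge to the point mass at $\infty$.

By (13) and $D\ge2$, their weight is at most $\Lambda(\hat m)=O(e^{-2\beta})$. Since $\mathcal S_\beta(p)\le h(\mathbb Ep_i)$, we get $\Phi_\beta(g_\beta)=O(\beta e^{-2\beta})$. For each large $\beta$, whp
$$
\sum_{|\sigma|\le xN}e^{-\beta V(\sigma)}\le\exp(CN\beta e^{-2\beta}). \tag{14}
$$

In the configuration model, let $G$ and $G'$ differ by switchings on $\lfloor\gamma N\rfloor$ uniformly chosen disjoint pairs of slots. The choice of pairs is independent of $G$, and it is also independent of $G'$.

Suppose $G'$ has a solution with weight in $[\varepsilon N,xN]$, and choose one as a function of $G'$. Each bit value is carried by a positive fraction of the edges. So for small $\gamma$, whp this word violates at least $c\gamma N$ checks of $G$, where $c=c(\varepsilon)>0$.

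On the other hand, given $G$, a word $\sigma$ can solve $G'$ only if each of its violated checks contains a switched slot. This has probability at most $(C_1\gamma)^{V(\sigma)}$. Choose $\gamma$ so that $C_1\gamma=e^{-\beta-1}$. By (14), the probability that $G'$ has such a solution is at most
$$
o(1)+\exp\big(-c\gamma N+CN\beta e^{-2\beta}\big),
$$
which tends to zero for large $\beta$.

Finally, when the degrees are bounded and $D\ge3$, there is $\varepsilon>0$ such that whp no nonzero solution has weight below $\varepsilon N$ [11]. This gives the statement on the minimum distance. ∎

*Proof of Corollary 3.* For $\alpha<\alpha_c$ the formula is whp satisfiable, and its solutions are a translate of those of the homogeneous system. Given their degrees, both the Tanner graph and its core are uniform. The core has the truncated Poisson degree law of the statement, and its ratio of checks to variables is below $1$ [3, 27]. The assumptions of Section II hold in probability, which suffices after passing to subsequences.

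Here $F(z)=1-e^{-k\alpha z^{k-1}}$. The function $-z^{1-k}\log(1-z)$ is strictly convex in $\log z$ and diverges at both ends of $(0,1)$. Its minimum is $k\alpha_d$.

For $\alpha<\alpha_d$, $F$ therefore has no positive fixed point, and $s_0=0$. Isolated variables make $s(x)>0$ for all $x>0$.

For $\alpha>\alpha_d$ there are two simple positive fixed points $z_-<z_+$, with $F(z)>z$ between them. By (3), $s_0=\varphi(z_+)$. This proves (a).

For the core, the function $F$ becomes $z\mapsto F(z_+z)/z_+$. It has a single fixed point in $(0,1)$, and its slope at $1$ is $F'(z_+)<1$. So Theorem 2 applies and gives (b). ∎

## VIII. Conclusion and discussion

We have shown that, in the range of Theorem 1(b), the typical weight enumerator is given by the replica symmetric cavity equations. The proof also supplies a rule for choosing among their solutions: take nonnegative fields and the largest entropy. Replica symmetry holds because of Proposition 6. Any correlation between two typical solutions could be exchanged for a lighter profile with at least as much entropy, and the optimum admits no such exchange.

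Three questions are left open. First, when $0<s(x)\le s_0$, our general lower bound is only for words that violate $o(N)$ equations. Second, weights above $N/2$ follow by symmetry when all check degrees are even, but otherwise they require negative fields, for which the argument of Section III does not apply. Third, the distances between XORSAT clusters are determined here on the core. The extremal distances $x_1,x_2,x_3$ of [7] also involve an optimization over the unfrozen variables inside each cluster, and their cavity formulas remain unproved.
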